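\documentclass[preprint,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\it Proof.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eq}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dr}{\mathfrak{d}}

\begin{document}

\title{Euclidean random matrix theory: the complete low-frequency expansion of the self energy at finite density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the scalar Euclidean random matrix model on Poisson sites in dimension $d\ge2$. The coupling $t(r)$ is positive and non-increasing, decays faster than any power, and satisfies $\log t(r)=o(r^d)$. We prove that at every density the self energy $\Sigma(k,z)$ has an asymptotic expansion to all orders as $z\to0$ away from the cut, with $k^2=O(|z|)$. At fixed $k^2/z$, the ratio $\Sigma/z$ is a series in $z$, $z^{d/2}$ and $z^d\log z$ for odd $d$, and in $z$ and $z^{d/2}\log z$ for even $d$. The velocity autocorrelation function at time $s$ has a complete expansion beginning with $-As^{-(d+2)/2}$, where $A>0$. Each low-frequency coefficient has an asymptotic series in the inverse density, given by the high-density diagrams. For $d=3$, Schwartz-class couplings and high density, we show that the first permitted logarithm is present, as a term $k^4z^2\log z$.
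\end{abstract}
\maketitle

\section{Introduction}

According to Rayleigh's law, quenched disorder attenuates a long wave of frequency $\omega$ at a rate of order $\omega^{d+1}$. A standard test case without an underlying lattice is the Euclidean random matrix model \cite{MPZ}, in which scalar displacements on completely random sites $x_i$ obey
\be\label{eom}
\ddot u_i=-\sum_j t(|x_i-x_j|)\,(u_i-u_j).
\ee
With one time derivative in place of two, (\ref{eom}) is the master equation for hopping among impurities. One self energy $\Sigma(k,z)$ describes both problems, and its $k^2$ coefficient gives the frequency-dependent diffusivity $D(z)$. Rayleigh's law corresponds to a singularity of order $z^{d/2}$ in $D(z)$, and to a tail $s^{-(d+2)/2}$ in the velocity autocorrelation function $Z(s)$.

Early high-density calculations reported the stronger singularity $k^2z^{(d-2)/2}$ \cite{G01}. Ganter and Schirmacher \cite{GS} summed the diagrams through second order in the inverse density $1/\rho$ and found $k^2z^{d/2}$ instead. Grigera, Martin-Mayor, Parisi, Urbani and Verrocchio \cite{G11} gave a field-theoretic argument for the cancellation at every order, and identified a further term $k^4z^{(d-2)/2}$. Vogel and Fuchs \cite{VF} constructed a self-consistent approximation with Rayleigh damping. These works rest on a formal series or on a partial resummation of it. The leading tail is also predicted by the mode-coupling theory of Ernst, Machta, Dorfman and van Beijeren \cite{EMDB}. Higher terms were computed diagrammatically for one-dimensional lattices by Denteneer and Ernst \cite{DE}.

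On the rigorous side, invariance principles \cite{FSS,CFP} and optimal corrector bounds \cite{AV} are known for walks on Poisson sites. For uniformly elliptic media, the upper bound corresponding to the Rayleigh exponent is due to Gloria, Neukamm and Otto \cite{GNO,GO}. At $z=0$ the averaged propagator of such media has been expanded to a finite order depending on $d$, at small contrast \cite{Bou,KL,BL} and, to a lower order, at any contrast \cite{Due}.

Here we determine the form of \emph{all} terms of the low-frequency expansion, for $k^2=O(|z|)$ and $z$ away from the cut, without expanding in the density. We assume $d\ge2$ and condition (T) below. In three dimensions the result for the diffusivity and its inverse transform reads
\begin{align}
D(z)&=D_*+d_1z+d_2z^{3/2}+d_3z^2+d_4z^{5/2}+z^3(d_5\log z+d_6)+\cdots,\label{D3}\\
Z(s)&=-As^{-5/2}+A_1s^{-7/2}+A_2s^{-4}+A_3s^{-9/2}+\cdots,\label{Z3}
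\end{align}
with $D_*>0$ and $A>0$ at every density. We also prove that the low-frequency and high-density expansions commute. This justifies reading singularities off the diagrams, as was done in Refs.~\cite{GS,G11}. As an application we exhibit a logarithmic non-analyticity of the three-dimensional self energy, for Schwartz-class couplings at high density.

The proof eliminates the short distances exactly. What remains is a weakly disordered medium whose small parameter is a power of $z$, so that finitely many diagrams give any prescribed accuracy. Several ingredients are classical: the Gaussian block-spin transformation \cite{GK}, Sobolev inequalities under moment conditions \cite{ADS}, Combes--Thomas bounds \cite{CT}, hole filling \cite{Wid}, and the control of fluctuations by local resampling, which goes back to Naddaf and Spencer (see \cite{GNO}). Expansions of single diagrams in powers and logarithms are also classical \cite{Smi}. We prove the version needed here.

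\section{Formalism}

The sites form a Poisson process of density $\rho$ in $\R^d$. We write $t(x)=t(|x|)$ and assume throughout:
\begin{quote}
{\bf (T)} $d\ge2$, and $t:[0,\infty)\to(0,\infty)$ is non-increasing. As $r\to\infty$, $t(r)=O(r^{-N})$ for every $N$, and $\log t(r)=o(r^d)$.
\end{quote}
This covers $t(r)=e^{-r}$ for $d\ge2$ and $t(r)=e^{-r^2}$ for $d\ge3$. Put
\be\label{H}
\nu=\frac1\rho\sum_i\delta_{x_i},\qquad Hu(x)=\int t(x-y)[u(x)-u(y)]\,\nu(dy).
\ee
The matrix of Ref.~\cite{GS} is $-\rho H$, so we measure $z$ in units of $\rho$. The energy measure and the total energy of $u$ are
\be\label{Gam}
\Gamma_u(dx)=\frac12\,\nu(dx)\int t(x-y)[u(x)-u(y)]^2\nu(dy),\qquad \cE(u)=\Gamma_u(\R^d).
\ee

Let $X_s$ be the walk generated by $-H$, and $\Eq_x$ its expectation when started at $x$ in a fixed configuration. The average over configurations is $\E$. In $\E^0$ a site is added at the origin, and we also average over the walk started there. The propagator and the self energy are defined by
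\be\label{G}
G(k,z)=\int_0^\infty e^{-zs}\,\E^0e^{ik\cdot X_s}\,ds=\frac1{z+\Omega(k)-\Sigma(k,z)},
\ee
where $\Omega(k)=\hat t(0)-\hat t(k)=D_0k^2+O(k^4)$ and $D_0=\frac12\int t(x)x_1^2\,dx$.

We use the following standard facts \cite{DFGW,FSS}. The walk does not explode. Under $\E^0$ the configuration seen from the walker is stationary and reversible, with a generator $-\cH$. Consequently $G(k,z)$ is the average of $(z+\lambda)^{-1}$ over a probability measure on $[0,\infty)$ of mean $\Omega(k)\le D_0k^2$. It therefore extends to $z\notin(-\infty,0]$, and by Jensen's inequality
\be\label{Gbd}
\frac{\cos(\frac12\arg z)}{|z|+D_0k^2}\le|G(k,z)|\le\frac1{|z|\cos(\frac12\arg z)}.
\ee
Let $\mu$ be the spectral measure of $\cH$ for the drift $\dr=\int t(y)y_1\nu(dy)$. Then
\be\label{DZ}
Z(s):=\frac12\frac{d^2}{ds^2}\E^0(X_s^1)^2=-\int e^{-\lambda s}\mu(d\lambda),\qquad
D(z)=D_0-\int\frac{\mu(d\lambda)}{z+\lambda},
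\ee
where $1/G=z+D(z)k^2+O(k^4)$. Moreover $D_*:=D_0-\int\lambda^{-1}\mu(d\lambda)\ge0$.

Fix $\rho_0>0$. For $p\ge2$ and uniformly in $\rho\ge\rho_0$,
\be\label{mom}
\E^0\sup_{s'\le s}|X_{s'}|^p\le C_p(1+s)^{p/2}.
\ee
To see this, use the forward--backward decomposition \cite{LZ}. If $M$ and $\hat M$ are the martingale parts of the walk and of its time reversal on $[0,s]$, then $2X_{s'}=M_{s'}+\hat M_{s-s'}-\hat M_s$. The Burkholder--Rosenthal inequality and stationarity give (\ref{mom}), because each $\int t(y)|y|^j\nu(dy)$ has uniformly bounded moments of all orders.

The permitted powers and logarithms are indexed by
\be\label{I}
\cI=\Big\{(n,j)\in\mathbb N_0^2:\ j<\#\{(r,i)\in\mathbb N_0^2:\ rd+2i=n\}\Big\}.
\ee
Equivalently, the functions $\epsilon^n\log^j\epsilon$ with $(n,j)\in\cI$ are the monomials in
\[
\epsilon^2,\ \epsilon^d,\ \epsilon^{2d}\log\epsilon\quad(d\text{ odd}),\qquad\qquad
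\epsilon^2,\ \epsilon^d\log\epsilon\quad(d\text{ even}).
\]
Let $\cP_N$ be the span of those with $n<N$. This space is invariant under dilations of $\epsilon$. We call a family of functions $F$ on $(0,1]$ \emph{expandable} if there are coefficients $F_{nj}$, each bounded over the family, such that for every $N$
\be\label{exp}
\Big|F(\epsilon)-\sum_{(n,j)\in\cI,\ n<N}F_{nj}\,\epsilon^n\log^j\epsilon\Big|\le C_N\,\epsilon^{N-1/2},
\ee
with one $C_N$ for the whole family.

\begin{theorem}\label{T1}
Assume {\rm(T)}. The functions $\epsilon^2G(\epsilon k,\epsilon^2z)$ and $\epsilon^{-2}\Sigma(\epsilon k,\epsilon^2z)$ are expandable, uniformly for $\rho\ge\rho_0$ and $(k,z)$ in compact subsets of $\R^d\times(\mathbb C\setminus(-\infty,0])$. For $z>0$ the expansions may be differentiated in $k$ any number of times. Furthermore
\be\label{Dexp}
D(z)\sim\sum_{(n,j)\in\cI}D_{nj}\,z^{n/2}\log^jz,\qquad
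Z(s)\sim\sum_{(n,j)\in\cI}D_{nj}\,\frac{\partial^j}{\partial a^j}\frac{s^{-1-a}}{\Gamma(-a)}\bigg|_{a=n/2},
\ee
as $z\to0$ in any sector $|\arg z|\le\pi-\vartheta$ with $\vartheta>0$, and as $s\to\infty$.
\end{theorem}

Since $1/\Gamma(-a)$ vanishes at $a=0,1,2,\dots$, it follows that
\be\label{tail}
Z(s)=-A\,s^{-1-d/2}+O(s^{-2-d/2}\log s)
\ee
for a constant $A=A(\rho)$. The logarithm can be dropped if $d\ge3$.

\begin{theorem}\label{T2}
Assume {\rm(T)}. For every $\rho>0$ we have $D_*>0$ and $A>0$.
\end{theorem}

Let $\Sigma\sim\sum_{m\ge1}\rho^{-m}\Sigma^{(m)}$ be the high-density expansion at fixed $k$ and $z>0$; it is recalled in Sec.~\ref{sHD}. Write $\Sigma_{nj}(k,z;\rho)$ for the coefficients of $\epsilon^{-2}\Sigma(\epsilon k,\epsilon^2z)$.

\begin{theorem}\label{T3}
Assume {\rm(T)} and $z>0$. Each $\epsilon^{-2}\Sigma^{(m)}(\epsilon k,\epsilon^2z)$ is expandable. Its coefficients $\Sigma^{(m)}_{nj}$ satisfy, for every $M$,
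\be
\Sigma_{nj}(k,z;\rho)=\sum_{1\le m<M}\rho^{-m}\,\Sigma^{(m)}_{nj}(k,z)+O(\rho^{-M})\qquad(\rho\to\infty).
\ee
The same holds for all $k$-derivatives. In particular $A=2D_0(4\pi D_0)^{-d/2}\rho^{-1}+O(\rho^{-2})$.
\end{theorem}

\begin{theorem}\label{T4}
Assume {\rm(T)}, let $d=3$, and let $t$ be a Schwartz function on $\R^3$. As $z\downarrow0$, the coefficient $\Sigma_4(z)$ of $|k|^4$ in $\Sigma(k,z)$ is a Laurent polynomial in $z^{1/2}$ plus $\mathcal L(\rho)\,z^2\log z+O(z^{5/2})$, where
\be
\mathcal L(\rho)=-\frac1{20\pi^2D_0\,\rho^2}+O(\rho^{-3}).
\ee
\end{theorem}

Below, constants $c,C>0$ may depend on $d$, $t$, $\rho_0$, on the orders of derivatives, moments and expansions, and on the compact set of $(k,z)$. Except in Sec.~\ref{sA}, they do not depend on $\rho$. Balls $B_r(x)$ are closed, and $\square_i$ is the unit cube centred at $i$.

\section{Short distances: the block operator $Q_\zeta$}

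We use three lengths, $\ell\ll L=\ell^2\ll\epsilon^{-1}\asymp\ell^4$, with $\ell$ large. Constants never depend on $\ell$ or on the configuration. The symbol $O(\ell^{-\infty})$ means $O(\ell^{-N})$ for every $N$.

\subsection{$\tilde\nu$: Removal of exceptional regions}

For a locally finite measure $\nu$ put
\[
R(y)=\min\{R\ge1:\nu(B_R(y))\ge1\},\qquad w(R)=\frac{(R+d)^{d+1}}{t(2R+2d)}.
\]
The function $R$ is 1-Lipschitz and $w$ is increasing. We call $\nu$ \emph{regular} if $R\le2\sqrt\ell$ everywhere and
\be\label{reg}
\sum_{i\in\mathbb Z^d\cap B_\ell(x)}\big[\nu(\square_i)+w(R(i))\big]^{2d}\le C_1\ell^d\qquad\text{for all }x.
\ee

\begin{lemma}\label{Lreg}
If $C_1$ and $\ell$ are large, there is a modification $\tilde\nu$ of the random measure {\rm(\ref{H})} that is regular for every configuration. The map $\nu\mapsto\tilde\nu$ commutes with isometries, and the restriction of $\tilde\nu$ to a set is determined by the sites within distance $6\ell$ of it. With probability $1-O(\ell^{-\infty})$ we have $\tilde\nu=\nu$ on $B_{\ell^6}(0)$.
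\end{lemma}

\begin{pf}
Put $b(y)=\nu(B_d(y))+w(R(y)+2d)$. Call $x\in\R^d$ good if $R\le\sqrt\ell$ on $B_{4\ell}(x)$ and $\int_{B_{4\ell}(x)}b^{2d}\le C_0\ell^d$, and bad otherwise. This is decided by the sites in $B_{5\ell}(x)$. Let $\tilde\nu$ be the restriction of $\nu$ to the good points, plus Lebesgue measure on the open $\ell$-neighbourhood of the bad points.

Then $\tilde\nu\le\nu+dx$. Also $\tilde R\le R+d$, since $B_{R(y)}(y)$ either keeps its mass or contains a bad point. At bad points $\tilde R\le d$. Hence $\tilde R\le2\sqrt\ell$. If $B_{2\ell}(x)$ contains a good point, (\ref{reg}) for $\tilde\nu$ follows from $\tilde\nu(\square_i)+w(\tilde R(i))\le1+b(y)$ for $y\in\square_i$. Otherwise $\tilde\nu$ is Lebesgue measure on $B_{2\ell}(x)$, and (\ref{reg}) is clear.

The probability that $R(y)>r$ is at most $Ce^{-cr^d}$. By (T), all moments of $b(y)$ are therefore bounded. With probability $1-O(\ell^{-\infty})$ we may replace $R$ by $\min(R,\sqrt\ell)$ throughout $B_{5\ell}(0)$. After this replacement $b$ has range of dependence $2\sqrt\ell$. The average of $b^{2d}$ over $B_{5\ell}(0)$ then differs from its mean by $O(\ell^{-d/4})$ in every $L^p$, by the moment inequality for sums of independent variables. So, for $C_0$ large, $B_\ell(0)$ contains a bad point with probability $O(\ell^{-\infty})$. A union bound completes the proof.
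\end{pf}

For regular measures we use (\ref{H}) and (\ref{Gam}) with the truncated coupling $t_\ell=t\,1_{|x|\le\ell}$. Put $\sigma(x)=1+\int t_\ell(x-y)|x-y|^2\nu(dy)$, and let $u_U$ be the $\nu$-mean of $u$ over $U$.

\begin{lemma}\label{Lpoi}
Let $\nu$ be regular and $r\ge10\ell$. For concentric balls with any centre,
\be\label{poi}
cr^d\le\nu(B_r)\le\int_{B_r}\sigma\,d\nu\le Cr^d,\qquad
\int_U\sigma\,(u-u_U)^2d\nu\le Cr^2\,\Gamma_u(U^+),
\ee
where $(U,U^+)$ is either $(B_r,B_{2r})$ or $(B_{3r}\setminus B_{r/2},\,B_{4r}\setminus B_{r/4})$.
\end{lemma}

\begin{pf}
Write $\nu_i=\nu(\square_i)$, $w_i=w(R(i))$ and $\sigma_i=\sup_{\square_i}\sigma$. We have $\sigma_i\le1+C\sum_j(1+|j|)^{-d-1}\nu_{i+j}$. By (\ref{reg}), on the lattice points of $B_{5r}$ each of the three sequences satisfies $\|\cdot\|_{2d}\le Cr^{1/2}$. Hence
\be\label{norms}
\|w_i\|_d+\|\sigma_i\nu_i\|_d+\|\sigma_iw_i\|_d\le Cr.
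\ee
This gives the upper volume bound. At least half of the lattice points of $B_{r/2}$ have $R(i)\le C$. Their balls $B_{R(i)}(i)$ have mass at least one and bounded overlap, which gives the lower bound.

Let $\bar u_i$ be the mean of $u$ over $B_{R(i)}(i)$. The ball $B_i^*=B_{R(i)+d}(i)$ has diameter less than $\ell$. It contains $\square_i$, and it contains $B_{R(j)}(j)$ for the nearest neighbours $j\sim i$. By Jensen's inequality,
\be\label{loc}
\int_{\square_i}(u-\bar u_i)^2d\nu+\sum_{j\sim i}(\bar u_j-\bar u_i)^2\le Cw_i\gamma_i,\qquad
\gamma_i=\frac{\Gamma_u(B_i^*)}{(R(i)+d)^{d+1}}.
\ee
The sum of $\gamma_i$ over the $i$ within distance $2d$ of $U$ is at most $C\Gamma_u(U^+)$, because $\sum_i\max(1,|x-i|)^{-d-1}\le C$.

The $d$-neighbourhood of $U$ is a ball or an annulus, and is connected since $d\ge2$. Apply the Sobolev--Poincar\'e inequality there to the multilinear interpolation of $\bar u$. With H\"older's inequality we obtain, for some constant $u_0$,
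\[
\|\bar u-u_0\|^2_{2d/(d-1)}\le C\|\nabla\bar u\|^2_{2d/(d+1)}\le C\|w_i\|_d\sum_i\gamma_i\le Cr\,\Gamma_u(U^+).
\]
Summing over the cubes that meet $U$ gives
\[
\int_U\sigma(u-u_0)^2d\nu\le C\max_i(\sigma_iw_i)\sum_i\gamma_i+2\|\sigma_i\nu_i\|_d\|\bar u-u_0\|^2_{2d/(d-1)}\le Cr^2\,\Gamma_u(U^+).
\]
Since $\int_U\sigma\,d\nu\le C\nu(U)$, we may replace $u_0$ by $u_U$.
\end{pf}

\subsection{$W_\zeta$: Decay and locality}

We now measure lengths in units of $L=\ell^2$. A regular measure is replaced by $L^{-d}\nu(L\,\cdot)$, again called $\nu$, and the coupling by $L^{d+2}t_\ell(L\,\cdot)$. This multiplies $H$ by $L^2$. The coupling has range $\delta=1/\ell$, and (\ref{poi}) holds for $r\ge10\delta$ with the same constants. By (\ref{reg}), $\|H\|\le C\ell^5$.

Fix a smooth radial $\phi$ of integral one that is positive for $|x|<1$ and zero elsewhere. Put $\phi_x=\phi(\cdot-x)$. Define $J:L^2(dx)\to L^2(\nu)$ by $Jf=\phi*f$, so that $J^*u=\phi*(u\nu)$. The function $h=\phi*\nu$ lies between $c$ and $C$ and has bounded derivatives. Set
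\be\label{Qdef}
K=H+JJ^*,\qquad W_\zeta=J^*(K+\zeta)^{-1}J,\qquad Q_\zeta=h(1-W_\zeta)h.
\ee
For $\zeta>0$ the resolvent identity gives
\be\label{block}
h\,Q_\zeta^{-1}h=1+J^*(H+\zeta)^{-1}J.
\ee

\begin{lemma}\label{LW}
There is $c_0>0$ such that the following holds for every regular measure.

{\rm(a)} The kernel $W_\zeta(x,y)$ is analytic for ${\rm Re}\,\zeta>-2c_0$. There it is bounded by $Ce^{-c|x-y|}$, and so is each of its derivatives in $x$ and $y$.

{\rm(b)} If two regular measures agree on $B_S(x)$, then these quantities differ by at most $C\ell^5e^{-cS}$.

{\rm(c)} $Q_01=0$, and $Q_\zeta\ge c\min(1,\zeta-\nabla^2)$ for $\zeta\ge0$.
\end{lemma}

\begin{pf}
Put $f=J^*u/h$. By (\ref{poi}), $|f(x)-u_{B_1(x)}|^2+|\nabla f(x)|^2\le C\Gamma_u(B_2(x))$. Integrating this and (\ref{poi}) over the centre $x$ gives
\be\label{coer}
\int\sigma u^2d\nu\le C\langle u,Ku\rangle,\qquad\|\nabla f\|^2\le C\cE(u).
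\ee
Clearly also $\|f\|\le C\|u\|$.

Let $\psi$ be bounded, with Lipschitz constant $a\le1$. For real $u$,
\[
\langle e^{-\psi}u,He^\psi u\rangle-\langle u,Hu\rangle=-\iint t(x-y)\big[\cosh(\psi(x)-\psi(y))-1\big]u(x)u(y)\,\nu(dx)\nu(dy),
\]
with the rescaled coupling. This is at most $Ca^2\int\sigma u^2d\nu$ in modulus. Conjugation by $e^\psi$ changes $JJ^*$ by at most $Ca$ in norm. By (\ref{coer}), for small fixed $a$ and $c_0$ the operator $e^{-\psi}(K+\zeta)e^\psi$ has real part at least $c$. Hence $(K+\zeta)^{-1}$, restricted between two sets, decays exponentially in their distance. This proves (a), as $W_\zeta(x,y)=\langle\phi_x,(K+\zeta)^{-1}\phi_y\rangle$.

For (b) we may take $S\ge3$. Let $g$ be $\phi_x$ or one of its derivatives. Put $u=(K+\zeta)^{-1}g$ and $u_1=u1_{B_{S-2}(x)}$, so that $\|u-u_1\|\le Ce^{-cS}$. The operators $K,K'$ of the two measures have range at most 2. Thus $(K'+\zeta)u_1=(K+\zeta)u_1=g+O(\ell^5e^{-cS})$, and (b) follows on applying $(K'+\zeta)^{-1}$.

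Pairing $K1=Jh$ with the integrable function $K^{-1}\phi_x$ gives $h=W_0h$, that is, $Q_01=0$. Finally, by (\ref{coer}),
\[
\langle g,h^{-1}J^*(H+\zeta)^{-1}Jh^{-1}g\rangle=\sup_u\big[2\langle g,f\rangle-\cE(u)-\zeta\|u\|^2\big]\le C\langle g,(\zeta-\nabla^2)^{-1}g\rangle .
\]
With (\ref{block}) this gives the lower bound for $\zeta>0$, and by continuity for $\zeta=0$.
\end{pf}

Let $T_yf(x)=f(x+y)$ and $\nabla_y=T_y-1$. Since $Q_0$ is symmetric and $Q_01=0$, we have
\be\label{div}
Q_\zeta=\int\Big(\tfrac12\nabla_y^*\,a_y\,\nabla_y+\zeta\,n_y\,T_y\Big)dy,
\ee
where $a_y$ and $n_y$ are the multiplication operators
\[
a_y(x)=h(x)W_0(x,x+y)h(x+y),\qquad n_y(x)=h(x)\frac{W_0-W_\zeta}{\zeta}(x,x+y)\,h(x+y).
\]
We refer to $h$, $a_y$ and $n_y$ as the \emph{fields}, assigning $y=0$ to $h$. In (\ref{div}) each field has a gradient or a factor $\sqrt\zeta$ on both sides. This will replace the cancellations between diagrams that are needed in the high-density expansion.

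\subsection{$Q_\zeta-\E Q_\zeta$: Fluctuations}

From now on the regular measure is the rescaled $\tilde\nu$. The fields are then stationary, and the law of $Q_\zeta$ is invariant under isometries.

\begin{lemma}\label{Lfl}
There is $\beta>0$ such that the following holds for $|\zeta|\le c_0$.

{\rm(a)} For every $p<\infty$, each field $f_y$ satisfies $\|f_y(x)-\E f_y(x)\|_{L^p}\le C_p\,\ell^{-\beta}e^{-c|y|}$.

{\rm(b)} The joint cumulant of fields $f_{y_1}(x_1),\dots,f_{y_j}(x_j)$ is a Schwartz function of the differences $x_i-x_1$. Its seminorms, and those of its $\zeta$-derivatives, are at most $C\ell^5\prod_ie^{-c|y_i|}$.
\end{lemma}

\begin{pf}
First let $\zeta\in[1,2]$, $g=\phi_x\pm\phi_y$ and $u=(K+\zeta)^{-1}g$. Then $u$ is the maximizer in
\be\label{var}
Y:=\langle g,u\rangle=\max_v\Big[2\int gv\,d\nu-\cE(v)-\zeta\int v^2d\nu-\|\phi*(v\nu)\|^2\Big].
\ee
We have $\cE(u)\le C$, and $\int|u|\,d\nu\le C$ by the exponential decay. The right side of $(H+\zeta)u=g-JJ^*u$ is bounded. The maximum principle therefore gives $|u|+|Hu|\le C$.

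\emph{The energy does not concentrate.} Take any centre and $10\delta\le r\le1$, and let $(U,U^+)$ be the annuli of Lemma~\ref{Lpoi}. Let $\chi$ increase linearly from $0$ on $B_r$ to $1$ outside $B_{2r}$, and put $v=u_U+\chi(u-u_U)$. The measure $\Gamma_v$ vanishes on $B_{r/2}$ and equals $\Gamma_u$ outside $B_{3r}$. On $U$ it is at most $2\Gamma_u+r^{-2}\sigma(u-u_U)^2\nu$. So (\ref{poi}) yields
\be\label{cut}
\cE(v)\le\cE(u)-\Gamma_u(B_{r/4})+C\,\Gamma_u(B_{4r}\setminus B_{r/4}).
\ee
On the other hand $\cE(v)\ge\cE(u)+2\langle Hu,v-u\rangle\ge\cE(u)-Cr^d$. It follows that $\Gamma_u(B_{r/4})\le\frac{C}{C+1}\Gamma_u(B_{4r})+Cr^d$. By iteration there is $\alpha\in(0,1]$ such that
\be\label{hole}
\Gamma_u(B_r)\le Cr^\alpha\qquad(10\delta\le r\le1).
\ee

\emph{Resampling.} Tile space by cubes of side $\delta$, and resample the Poisson sites in the $i$th cube. The new regular measure $\nu'$ agrees with $\nu$ outside the concentric ball $B_{r/2}$, where $r=20d\delta$. Use the above $v$ as a trial function in (\ref{var}) for $\nu'$. It is constant on $B_r$, so it has the same energy for both measures. The measures $v\nu'-u\nu$ and $v^2\nu'-u^2\nu$ have total variation at most $C\int_{B_{3r}}|u|\,d\nu$, by the volume bounds and $|u|\le C$. With (\ref{cut}), the new value $Y_i$ satisfies
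\[
Y-Y_i\le\kappa_i:=C\,\Gamma_u(B_{4r})+C\int_{B_{4r}}|u|\,d\nu .
\]
Bounded overlap gives $\sum_i\kappa_i\le C$, and (\ref{hole}) gives $\kappa_i\le C\delta^\alpha$. Hence $\sum_i\kappa_i^2\le\varsigma^2:=C\delta^\alpha$ for every configuration.

Put $\mathring Y=Y-\E Y$ and $\mathring Y_i=Y_i-\E Y$. The Efron--Stein inequality and exchangeability give
\[
{\rm Var}(\mathring Y^n)\le\sum_i\E\big[(\mathring Y^n-\mathring Y_i^n)^2\,1_{Y>Y_i}\big]\le n^2\varsigma^2\,\E(|\mathring Y|+\varsigma)^{2n-2}.
\]
By induction on $n$, $\E\mathring Y^{2n}\le C_n\varsigma^{2n}$. The same argument applies to $h(x)$, for which $O(\delta^{-d})$ cubes contribute $O(\delta^d)$ each.

By polarization, $W_\zeta(x,y)-\E W_\zeta(x,y)$ is $O(\delta^{\alpha/2})$ in $L^p$ for $\zeta\in[1,2]$. It is bounded and analytic for ${\rm Re}\,\zeta>-2c_0$. The two-constants theorem bounds it by $C_p\delta^{\alpha'}$ for $|\zeta|\le\frac32c_0$, with $\alpha'>0$ independent of $p$. Cauchy's formula gives the same bound for the difference quotient in $n_y$. Taking the geometric mean with the bound of Lemma~\ref{LW}(a), and multiplying by the factors $h$, proves (a).

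For (b), note that each field at $x$, and each of its derivatives, is within $C\ell^5e^{-cS}$ of a bounded function of the sites in $B_{S+1}(x)$. For $|y|\le S-1$ this is Lemma~\ref{LW}(b). For larger $y$ the field is itself that small. Any $j$ points split into two groups whose distance is at least $1/j$ times their diameter, and a joint cumulant of two independent groups vanishes. So the cumulant and its derivatives are $O(\ell^5e^{-c\,{\rm diam}})$. They are also $O(\prod_ie^{-c|y_i|})$, and we again take the geometric mean.
\end{pf}

\section{Long distances: diagrams of arbitrary order}

Let $(k,z)$ lie in a compact subset of $\R^d\times(0,\infty)$, and put
\[
F(\epsilon)=\epsilon^2G(\epsilon k,\epsilon^2z),\qquad\eta=L\epsilon,\qquad\zeta=\eta^2z.
\]
We keep $\ell$ fixed while $\epsilon$ ranges over $[\ell^{-4}/4,\ell^{-4}]$. Thus $\eta\asymp\ell^{-2}$. The operator $\E[hQ_\zeta^{-1}h]$ is a Fourier multiplier; call its symbol $\mathcal S(q,\zeta)$. We claim that
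\be\label{comp}
F(\epsilon)=\frac{\eta^2}{\hat\phi(\eta k)^2}\big[\mathcal S(\eta k,\eta^2z)-1\big]+O(\ell^{-\infty}).
\ee

By (\ref{block}) and stationarity, the first term on the right equals, in the original units,
\[
z^{-1}\,\E\int_{\square_0}\tilde\nu(dx)\,\tilde\Eq_x\,e^{i\epsilon k\cdot(X_\tau-x)}.
\]
Here $\tau$ is an independent exponential time of rate $\epsilon^2z$, and the walk uses $\tilde\nu$ and $t_\ell$. With $\nu$ and $t$, the same expression is $F(\epsilon)$. If $\tilde\nu=\nu$ on $B_{\ell^6}(0)$, the two walks can be coupled until the original one leaves $B_{\ell^5}(0)$ or makes a jump longer than $\ell$. This happens before $\tau$ with probability $O(\ell^{-\infty})$, by (\ref{mom}) and because the mean number of long jumps is $(\epsilon^2z)^{-1}\int_{|x|>\ell}t$. The remaining configurations contribute $O(\ell^{-\infty})$, by Lemma~\ref{Lreg}, the bound $\tilde\nu\le\nu+dx$ and the Cauchy--Schwarz inequality. This proves (\ref{comp}).

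\subsection{Truncation of the Born series}

Put $\bar Q=\E Q_\zeta$, $\bar G=\bar Q^{-1}$ and $V=Q_\zeta-\bar Q$. Then
\be\label{born}
Q_\zeta^{-1}=\sum_{n<n_0}\bar G(-V\bar G)^n+Q_\zeta^{-1}(-V\bar G)^{n_0}.
\ee
The operator $V$ has the form (\ref{div}) with centred fields. Each field stands between two \emph{legs}, by which we mean operators $\nabla_{\pm y}$, $\sqrt\zeta\,T_y$ or $\sqrt\zeta$.

By Lemma~\ref{LW}, the symbol $\bar Q(q)$ is radial, is a constant plus a Schwartz function with bounded seminorms, and is at least $c\min(1,\zeta+q^2)$. Hence
\[
|\partial^\gamma\bar G(q)|\le C(|q|+\sqrt\zeta)^{-2-|\gamma|}\qquad(|q|\le2),
\]
while for $|q|\ge1$ the symbol $\bar G$ is a constant plus a Schwartz function. Let $\Lambda,\Lambda'$ be legs with indices $y,y'$. Cut the symbol of $\Lambda\bar G\Lambda'$ smoothly into the regions $|q|\lesssim\sqrt\zeta$ and $|q|\gtrsim1$ and the $O(\log\ell)$ dyadic shells between them. The legs compensate the factor $(|q|+\sqrt\zeta)^{-2}$. So each piece is the Fourier transform of a measure of total variation at most $C(1+|y|+|y'|)^C$.

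Convolution with a finite measure is bounded on $L^2(dx;L^p(\mathbb P))$ by its total variation. Using H\"older's inequality and Lemma~\ref{Lfl}(a) at each field, we get for deterministic $f$
\[
\big(\E\|(V\bar G)^{n_0}hf\|^2\big)^{1/2}\le C\zeta^{-1/2}(\ell^{-\beta}\log\ell)^{n_0}\|f\|.
\]
Since $\|Q_\zeta^{-1}\|\le C/\zeta$, the last term of (\ref{born}) contributes at most
\be\label{rem}
C\zeta^{-3/2}(\ell^{-\beta}\log\ell)^{n_0}
\ee
to $\mathcal S$. All the symbols involved are continuous, so this holds at every momentum. For $n_0$ large, (\ref{rem}) is smaller than any prescribed power of $\epsilon$.

\subsection{Expansion of a single diagram}

A \emph{line factor} is a smooth function $f$ on $(\R\times\R^d)\setminus\{0\}$ with $f(\lambda\eta,\lambda q)=f(\eta,q)$ for all real $\lambda\ne0$. For $p=(p_1,\dots,p_m)\in(\R^d)^m$, let $l_e(p)$ be finitely many linear combinations of $p_1,\dots,p_m$ with scalar coefficients. Given line factors $f_e$ and a Schwartz function $\Phi$ on $\R^{1+md}$, put
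\be\label{IPhi}
I_\Phi(\eta)=\int\Phi(\eta,p)\prod_ef_e(\eta,l_e(p))\,dp\qquad(\eta\ne0).
\ee
The even part of $I_\Phi$ is obtained by symmetrizing $\Phi$ under $(\eta,p)\mapsto(-\eta,-p)$. The induction below follows the familiar pattern for extending homogeneous distributions; compare \cite{NST}.

\begin{lemma}\label{Lfey}
Let $\theta=\eta\,d/d\eta$ and $P_m(\theta)=\prod_{r=0}^m\prod_{i=0}^{N-1}(\theta-rd-2i)$. If $\Phi$ is even, then
\[
|P_m(\theta)I_\Phi(\eta)|\le C\|\Phi\|\,\eta^{2N}\qquad\text{for all }\eta>0.
\]
Here $\|\Phi\|$ is a Schwartz seminorm. The constant $C$ depends on the $f_e$ only through bounds on finitely many derivatives on the unit sphere.
\end{lemma}

\begin{pf}
Let $\mathcal D=\eta\partial_\eta+p\cdot\nabla_p$. The substitution $p\to\eta p$ shows that $(\theta-md)I_\Phi=I_{\mathcal D\Phi}$. The function $\Psi=\prod_{i<N}(\mathcal D-2i)\Phi$ is even and Schwartz, and it vanishes to order $2N$ at the origin. For $m=0$ this is the claim. For $m\ge1$ we use induction on $m$, and must bound $P_m(\theta)I_\Phi=P_{m-1}(\theta)I_\Psi$.

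Consider first an even $\Psi_0$ supported in a fixed annulus. Near a point $\pm(\eta^0,p^0)$ of the annulus, every factor with $(\eta^0,l_e(p^0))\ne0$ is smooth and can be absorbed in $\Psi_0$. If $\eta^0\ne0$, no factor remains. If $\eta^0=0$, all remaining $l_e$ annihilate $p^0\ne0$. In both cases, after a linear change of the $p_i$, the remaining factors do not depend on $p_m$, and we integrate it out. An even partition of unity and the induction hypothesis give $|P_{m-1}(\theta)I_{\Psi_0}|\le C\|\Psi_0\|\eta^{2N}$.

Now decompose $\Psi=\sum_{a\in\mathbb Z}\Psi_a(2^a\,\cdot)$, with even $\Psi_a$ supported in that annulus. We have $\|\Psi_a\|\le C\|\Phi\|2^{-2Na}$ for $a\ge0$, and $\|\Psi_a\|$ decays faster than any power of $2^a$ as $a\to-\infty$. Since $I_\Psi(\eta)=\sum_a2^{-amd}I_{\Psi_a}(2^a\eta)$,
\[
|P_{m-1}(\theta)I_\Psi(\eta)|\le C\eta^{2N}\sum_a2^{a(2N-md)}\|\Psi_a\|\le C\|\Phi\|\eta^{2N}.
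\]
\end{pf}

The solutions of $P_m(\theta)f=0$ are combinations of $\eta^n\log^j\eta$ with $j$ less than the multiplicity of the root $n$. This is the origin of the index set (\ref{I}).

We next bring the terms of (\ref{born}) into the form (\ref{IPhi}). For fixed $y_1,\dots,y_n$, the operator $h\bar G(V\bar G)^nh$ is a sum of chains of $n+2$ fields separated by $n+1$ multipliers. Expand the expectation into cumulants and Fourier transform each cumulant. By Lemma~\ref{Lfl}(b), the symbol at $\eta k$ is a finite sum of integrals of a Schwartz function of loop momenta $p$ against
\[
\prod_e(\Lambda_e\bar G\Lambda_e')(q_e),\qquad q_e=\eta k+l_e(p).
\]
The two outermost legs are missing from the chain. We supply them from the prefactor $\eta^2$ in (\ref{comp}), one factor $\eta$ at each end. Write $\sqrt\zeta=\eta\sqrt z$, also for negative $\eta$. Then every leg is a linear combination of $\eta$ and the components of $q$, with smooth coefficients whose derivatives grow at most polynomially in $y$.

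By (\ref{div}) and isotropy, $\bar Q(q)=q^2\bar a(q)+\zeta\,\bar n(\zeta,q)$ with $\bar a$ and $\bar n$ smooth and radial in $q$. Lemma~\ref{LW}(c) gives $\bar a(q)\ge c/(1+q^2)$ and $\bar n(0,0)\ge c$. Put $\kappa=\bar n(0,0)/\bar a(0)\in[c,C]$ and $\bar b=\kappa-\bar n/\bar a$. Then $|\bar b|\le C(\zeta+q^2)$, and a geometric series gives
\be\label{geo}
\bar G(q)=\frac1{q^2+\kappa\zeta}\sum_{i=0}^{N}\frac{\bar b(\zeta,q)^i}{\bar a(q)}\Big(\frac\zeta{q^2+\kappa\zeta}\Big)^i+O(\zeta^{N}),
\ee
uniformly in $q$. The functions $\bar b^i/\bar a$ have polynomially bounded derivatives.

The denominator $|\eta k+l|^2+\kappa z\eta^2$ is a uniformly positive definite quadratic form in $(\eta,l)$. Any quadratic form divided by it is a line factor. So each line, with its two legs, is a finite sum of line factors times smooth functions, up to the error in (\ref{geo}). We absorb the smooth functions, the factor $\hat\phi(\eta k)^{-2}$ and a fixed cutoff in $\eta$ into $\Phi$, and integrate over the $y_i$.

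Thus the $n$th Born term in (\ref{comp}) is a finite sum of integrals (\ref{IPhi}) with $\|\Phi\|\le C\ell^{C_n}$, plus $O(\ell^{C_n}\eta^{2N})$. The exponent $C_n$ does not depend on $N$. By isotropy the Born term is even in $\eta$, so each $\Phi$ may be taken even. The subtracted term in (\ref{comp}) has the same form, with $m=0$.

In the variable $\log\eta$, Lemma~\ref{Lfey} is an inhomogeneous differential equation with constant coefficients. Solve it on the interval $[\ell^{-2}/4,\ell^{-2}]$, whose logarithmic length is fixed. This shows that the $n$th term is within $O(\ell^{C_n}\eta^{2N})$ of an element of some $\cP_{N'}$ there.

\subsection{Added together}

Choose first $n_0$ in (\ref{rem}) and then $N$ large, and put $\epsilon_0=\ell^{-4}$. We have shown that for every $N_0$ there is $N'$ such that, for all small $\epsilon_0$,
\be\label{local}
\inf_{P\in\cP_{N'}}\ \sup_{\epsilon_0/4\le\epsilon\le\epsilon_0}|F(\epsilon)-P(\epsilon)|\le C\epsilon_0^{N_0}.
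\ee
The approximant still depends on the block size. The next lemma removes this dependence.

\begin{lemma}\label{Lglue}
A family that is uniformly bounded on compact subsets of $(0,1]$, and satisfies {\rm(\ref{local})} uniformly for every $N_0$, is expandable.
\end{lemma}

\begin{pf}
Let $P^{[a]}$ be an approximant for $\epsilon_0=2^{-a}$. Then $P^{[a+1]}-P^{[a]}=O(2^{-aN_0})$ on $[2^{-a-2},2^{-a-1}]$. By dilation and the equivalence of norms on $\cP_{N'}$, its $(n,j)$ coefficient is $O(a^C2^{-a(N_0-n)})$. For $n<N_0$ the coefficients of $P^{[a]}$ therefore converge at this rate to bounded limits $F_{nj}$. For $n\ge N_0$ they are $O(a^C2^{a(n-N_0)})$. Hence
\[
F(\epsilon)-\sum_{n<N_0}F_{nj}\epsilon^n\log^j\epsilon=O(\epsilon^{N_0}|\log\epsilon|^C)\qquad(\epsilon\to0).
\]
Asymptotic coefficients are unique, so they do not depend on $N_0$.
\end{pf}

\noindent{\it Proof of Theorem~\ref{T1}.} By (\ref{local}) and Lemma~\ref{Lglue}, $F$ is expandable for $z>0$. Fix a bounded projection $\Pi$ of $C[\frac14,1]$ onto $\cP_N$. Then $(1-\Pi)F(\epsilon_0\,\cdot)=O(\epsilon_0^{N-1/2})$ for $z>0$. All its $k$-derivatives are bounded, by (\ref{mom}). Interpolation between derivatives shows that each is $O(\epsilon_0^{(N-1)/2})$. As a function of $z$ it is analytic and locally bounded off the cut, by (\ref{Gbd}). The two-constants theorem shows that it is $O(\epsilon_0^{cN})$ on compact sets, with $c$ independent of $N$. So Lemma~\ref{Lglue} applies to the $k$-derivatives and to complex $z$.

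The permitted monomials are closed under multiplication, and $|F|\ge c$ by (\ref{Gbd}). Hence $1/F$ is expandable, and so is
\be\label{SF}
\epsilon^{-2}\Sigma(\epsilon k,\epsilon^2z)=z+\epsilon^{-2}\Omega(\epsilon k)-1/F .
\ee

Next, $D(\epsilon^2)=-\frac12\partial_{k_1}^2F$ at $(k,z)=(0,1)$. This gives the expansion of $D$ on the positive axis. By (\ref{DZ}), $D$ is bounded in every sector avoiding the cut. The two-constants theorem, applied to the remainder on $|z|\asymp r$, extends the expansion to those sectors. Finally,
\[
Z(s)=\frac1{2\pi i}\int e^{zs}D(z)\,dz,\qquad\frac1{2\pi i}\int e^{zs}z^a\,dz=\frac{s^{-1-a}}{\Gamma(-a)}.
\]
The contour consists of the rays $\arg z=\pm3\pi/4$, $|z|\ge1/s$, joined by an arc through $1/s$. Inserting the expansion of $D$ with its remainder gives that of $Z$.\hfill$\blacksquare$

\section{The Rayleigh term: $A$}\label{sA}

We prove Theorem~\ref{T2} at a fixed density. Lemma~\ref{LW}(c) gives
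\[
\mathcal S(q,\zeta)\le C+\frac C{\zeta+q^2}+\frac{C\,{\rm Var}\,h(0)}\zeta .
\]
By (\ref{comp}) and Lemma~\ref{Lfl}(a), the leading coefficient of $F$ at $z=1$ satisfies $F_{00}\le C/(1+k^2)$, with $C$ independent of $k$. The inequality $1-\cos x\le x^2/2$ gives $1-F_{00}\le D_*k^2$. Taking $k$ large shows that $D_*>0$.

Since $Z\le0$, we have $A\ge0$. To exclude $A=0$, we estimate from both sides how the mean displacement is correlated with the density.

For $U\in L^2(\mathbb P^0)$ define $U^\flat\in L^2(\R^d)$ by
\[
\int U^\flat\varphi\,dy=\E^0\Big[U\Big(\sum_{x_i\ne0}\varphi(x_i)-\rho\int\varphi\,dy\Big)\Big].
\]
Then $\|U^\flat\|\le\rho^{1/2}\|U\|$. If $U$ depends only on the sites in $B_R(0)$, then $U^\flat$ vanishes outside that ball. Let $U=\Eq_0\psi(X_s)$ with $|\psi(x)|\le|x|$. Compare $X$ with the walk whose jumps out of $B_R(0)$ are suppressed. The two agree until $X$ leaves the ball, so (\ref{mom}) gives
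\be\label{flat}
\|U^\flat\|_{L^2(|y|>R)}\le C_pR^{1-p}(1+s)^{p/2}\qquad\text{for all }p\ge1.
\ee
Put $U_s=\Eq_0X^1_s=\int_0^se^{-s'\cH}\dr\,ds'$ and $\chi_z=z\int_0^\infty e^{-zs}U_s\,ds=(z+\cH)^{-1}\dr$.

\subsubsection*{Lower bound}

Let $g$ be 1-Lipschitz and compactly supported, with $g(x)=x_1$ on $B_n(0)$. Let $\tau$ be an independent exponential time of rate $z$, and put $u(x)=\Eq_xg(X_\tau)$. Then
\[
Y(\nu):=\inf_v\Big[\cE(v)+z\int(v-g)^2d\nu\Big]=-z\int g\,(u-g)\,d\nu .
\]
The infimum is over finitely supported $v$, and minimizing sequences converge to $u$ in energy. Deleting a site $x$ removes all its bonds, so it lowers $Y$ by at least $2\Gamma_u(\{x\})$. Let $\mathcal N$ be the number of sites in $\square_0$. The Mecke formula for Poisson processes \cite{LP} gives
\[
{\rm Cov}(Y,\mathcal N)=\E\sum_{x_i\in\square_0}\big[Y(\nu)-Y(\nu-\rho^{-1}\delta_{x_i})\big]\ge2\,\E\,\Gamma_u(\square_0).
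\]
With $U_{[x]}=\Eq_0[g(x+X_\tau)-g(x)]$, the same formula gives
\[
{\rm Cov}(Y,\mathcal N)=-z\int g(x)\Big[1_{\square_0}(x)\,\E^0U_{[x]}+\int_{\square_0}U_{[x]}^\flat(y-x)\,dy\Big]dx .
\]

Let $n\to\infty$. For each $x$ we have $U_{[x]}\to\chi_z$ in $L^2$. By (\ref{flat}) and dominated convergence, the covariance tends to $z\int y_1\chi_z^\flat(y)\,dy$. The function $u$ tends pointwise to $x_1$ plus the value of $\chi_z$ in the configuration seen from $x$. The mean energy density of this limit is
\[
D_0-2\langle\dr,\chi_z\rangle+\langle\chi_z,\cH\chi_z\rangle=D_0-\int\frac{2z+\lambda}{(z+\lambda)^2}\,\mu(d\lambda)\ge D_* .
\]
Fatou's lemma now yields
\be\label{low}
z\int y_1\,\chi_z^\flat(y)\,dy\ge2D_*>0\qquad\text{for all }z>0.
\ee

\subsubsection*{Upper bound}

Suppose that $A=0$. Then $|Z(s)|\le Cs^{-(d+3)/2}$ for $s\ge1$, by (\ref{tail}). Hence
\[
\|U_s-U_{s/2}\|\le s|Z(s)|^{1/2}\le Cs^{(1-d)/4}.
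\]
Take $R=s^{1/2+\gamma}$ with $\gamma(1+d/2)=1/8$. Use the Cauchy--Schwarz inequality inside $B_R(0)$, and (\ref{flat}) with large $p$ on dyadic shells outside. This gives
\[
\int|y|\,|(U_s-U_{s/2})^\flat|\,dy\le CR^{1+d/2}s^{(1-d)/4}+C\le Cs^{7/8}.
\]
Summing over dyadic times, $\int|y||U_s^\flat|\,dy\le C(1+s)^{7/8}$. The left side of (\ref{low}) is then $O(z^{1/8})$ as $z\to0$, a contradiction. This proves Theorem~\ref{T2}.\hfill$\blacksquare$

\medskip
On the cut, ${\rm Im}\,D(-\lambda+i0)\,d\lambda=\pi\mu(d\lambda)$ in the sense of measures. Karamata's Tauberian theorem turns (\ref{tail}) into the integrated Rayleigh law $\mu([0,\lambda])\sim A\lambda^{1+d/2}/\Gamma(2+d/2)$ as $\lambda\downarrow0$.

\section{High-density diagrams: $\Sigma^{(m)}(k,z)$}\label{sHD}

\subsection{$\Sigma^{(m)}(k,z)$: Exchange of the two expansions}

Let $H$ act on functions on all of $\R^d$ by (\ref{H}). Write $\nu=dx+\xi$, and correspondingly $H=H_0+H_\xi$. Put $G_0=(z+H_0)^{-1}$ and $u_n=(-G_0H_\xi)^nG_0\,e^{ik\cdot x}$. Then
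\be\label{hd}
G(k,z)=\sum_{n<2M}\E^0u_n(0)-\E^0\big[(z+H)^{-1}H_\xi u_{2M-1}\big](0).
\ee
The kernel of $G_0$ satisfies $G_0=(z+\hat t(0))^{-1}(\delta_0+t*G_0)$. For bounded $z>0$ it is therefore a bounded multiple of $\delta_0$ plus a function whose $L^1$ and $L^\infty$ norms are $O(1/z)$. This remains true with any weight $(1+\sqrt z|x|)^j$, by the moment bounds for the walk generated by $-H_0$.

Under $\E^0$ the mean of $\xi$ is $\rho^{-1}\delta_0$. Its cumulant of order $j\ge2$ identifies $j$ points and has weight $\rho^{1-j}$. These identifications are the repetitions of sites counted in Refs.~\cite{GS,G11}. Each factor $\xi$ thus costs at least $\rho^{-1/2}$. Every diagram is a connected graph rooted at the origin. We bound it by using the $L^1$ norms on a spanning tree and the $L^\infty$ norms on the other edges.

It follows that $\partial_k^\gamma\E^0u_n(0)$ is a polynomial in $1/\rho$, with powers at least $n/2$ and coefficients $O(z^{-n-1-|\gamma|/2})$. In the same way $\partial_k^\gamma(H_\xi u_{2M-1})(0)$ is $O(\rho^{-M}z^{-2M-|\gamma|/2})$ in every $L^p(\mathbb P^0)$. These moment bounds also justify (\ref{hd}), by Dynkin's formula. The last term of (\ref{hd}) equals $-z^{-1}\E^0(H_\xi u_{2M-1})(X_\tau)$, and we estimate it by stationarity and (\ref{mom}).

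Let $G^{(m)}$ collect the terms of order $\rho^{-m}$, and put $F^{(m)}=\epsilon^2G^{(m)}(\epsilon k,\epsilon^2z)$. The $\Sigma^{(m)}$ are defined from the $G^{(m)}$ by (\ref{G}). We have shown that
\be\label{hd2}
\Big|F-\sum_{m<M}\rho^{-m}F^{(m)}\Big|\le C_M(\rho\,\epsilon^4)^{-M}.
\ee
This bound, and the argument that follows, apply equally to each $k$-derivative.

Fix $m<M$ and use (\ref{hd2}) at the $M$ densities $\rho=i\epsilon_0^{-5}$, $i=1,\dots,M$. Inverting a fixed Vandermonde matrix gives
\[
F^{(m)}(\epsilon)=\epsilon_0^{-5m}\sum_{i=1}^Mc_i\,F(\epsilon)\big|_{\rho=i\epsilon_0^{-5}}+O(\epsilon_0^{M-5m})\qquad(\epsilon_0/4\le\epsilon\le\epsilon_0).
\]
Theorem~\ref{T1} is uniform in $\rho$, and $M$ is arbitrary. So $F^{(m)}$ satisfies (\ref{local}), and is expandable by Lemma~\ref{Lglue}.

The difference in (\ref{hd2}) is now expandable uniformly in $\rho$. For $\epsilon\asymp\epsilon_0=\rho^{-1/8}$ it is $O(\epsilon_0^{4M})$. By (\ref{exp}) with $N=4M$ and the equivalence of norms on $\cP_{4M}$,
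\[
F_{nj}-\sum_{m<M}\rho^{-m}F^{(m)}_{nj}=O(\rho^{-M/2+(n+1)/8})\qquad(n<4M).
\]
As $M$ is arbitrary, $F_{nj}\sim\sum_m\rho^{-m}F^{(m)}_{nj}$. The coefficients of $1/F$ are polynomials in the $F_{nj}$ and $1/F_{00}$. So (\ref{SF}) transfers these statements to $\Sigma$.

\subsection{$\Sigma^{(1)}(k,z)$: The amplitude}

The sum of the first-order diagrams is \cite{GS,G11}
\be\label{S1}
\Sigma^{(1)}(k,z)=\int\frac{dq}{(2\pi)^d}\,\frac{[\Omega(k-q)-\Omega(q)]^2}{z+\Omega(q)}.
\ee
Its $k^2$ coefficient gives the following contribution to $Z(s)$ at order $1/\rho$:
\[
-\int\frac{dq}{(2\pi)^d}(\partial_1\Omega)^2e^{-s\Omega(q)}\sim-2D_0(4\pi D_0)^{-d/2}s^{-1-d/2}.
\]
By (\ref{Dexp}), $A$ is a fixed linear combination of the $D_{dj}$. This gives the formula for $A$ and completes the proof of Theorem~\ref{T3}.\hfill$\blacksquare$

\subsection{$\Sigma^{(2)}(k,z)$: The first logarithm in three dimensions}

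Let $d=3$ and let $t$ be a Schwartz function. The form of $\Sigma_4$ stated in Theorem~\ref{T4} follows from Theorem~\ref{T1}. By Theorem~\ref{T3}, it remains to find the coefficient of $z^2\log z$ in $\Sigma_4^{(1)}$ and $\Sigma_4^{(2)}$. We write $E_p=z+\Omega(p)$ and include $(2\pi)^{-3}$ in each momentum integral.

For a Schwartz function $\Phi$, the integral $\int\Phi(p)E_p^{-i}dp$ has a complete expansion in integer powers of $z^{1/2}$, which depends continuously on $\Phi$. Indeed, near $p=0$ it reduces to $\int\lambda^{1/2}\varphi(\lambda)(z+\lambda)^{-i}d\lambda$ with smooth $\varphi$. By iteration the same holds for
\be\label{two}
\iint\Phi(p,q)\,E_p^{-i}E_q^{-j}\,dp\,dq .
\ee
In particular (\ref{S1}) contains no logarithm.

By the Mecke formula, $G$ is the symbol of $\E[(1+\xi)(z+H)^{-1}]$. Under $\E$ the mean of $\xi$ is zero. A vertex $-H_\xi$ that takes momentum $p$ to $p'$ carries the factor
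\[
\hat t(p')-\hat t(p'-p)=E_{p'-p}-E_{p'} .
\]
At order $\rho^{-2}$ the patterns of repeated sites are $(111)$, $(1122)$, $(1221)$ and $(1212)$. In each of them the product of the vertices is a Schwartz function of the two loop momenta. For the first three patterns, every Taylor coefficient in $k$ is a sum of integrals (\ref{two}) times powers of $z$. So only the crossed pattern can give a logarithm.

In the crossed pattern the momenta are successively $k,\ p,\ l=p+q-k,\ q,\ k$. The last $\xi$ comes either from a vertex or from the factor $1+\xi$. These two choices add up to $(E_{k-q}-E_k)/E_k+1=E_{k-q}/E_k$. Put $u=E_{k-p}-E_p$ and $v=E_{k-q}-E_q$. The contribution to $\Sigma^{(2)}$ is
\be\label{cross}
\iint\frac{u\,(v+E_q-E_l)\,(u+E_p-E_q)\,(v+E_q)}{E_pE_qE_l}\,dp\,dq .
\ee

Both $u(v+E_q-E_l)$ and $u^2v$ are Schwartz in $(p,q)$. The numerator is therefore $u^2v^2$ plus multiples of $E_p$, $E_q$ and $E_l$, whose coefficients are Schwartz in $(p,q)$ and polynomial in $z$. Each such multiple cancels a denominator and leads back to (\ref{two}). Now $u^2v^2=O(k^4)$, so no logarithm is visible at the order $k^2$ considered in Ref.~\cite{GS}.

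To extract the coefficient of $|k|^4$ from the term $u^2v^2$, we may set $l=p+q$ and average over the direction of $k$. The numerator becomes
\begin{multline*}
\tfrac1{15}\big[|\nabla\Omega(p)|^2|\nabla\Omega(q)|^2+2(\nabla\Omega(p)\cdot\nabla\Omega(q))^2\big]\\
=\tfrac{16}{15}D_0^2\,\chi\,\Big[\Omega(p)\Omega(q)+\tfrac12\big(\Omega(l)-\Omega(p)-\Omega(q)\big)^2\Big]+\Psi .
\end{multline*}
Here $\chi(p,q)$ is a smooth cutoff equal to one near the origin, and $\Psi$ is a Schwartz function that vanishes to sixth order there.

Away from $(p,q)=0$, at most one of $p,q,l$ can vanish, and the one-loop expansion applies. The part of $\Psi$ on a dyadic shell of radius $\lambda\le1$ thus contributes $\lambda^6\varphi_\lambda(z/\lambda^2)$. Here $\varphi_\lambda(x)$ is a polynomial of degree four in $x^{1/2}$ plus $O(x^{5/2})$, uniformly in $\lambda$ and $x>0$. The part outside the unit ball has the same form, with $\lambda=1$. The sum over shells converges, so $\Psi$ gives no term $z^2\log z$.

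In the other term substitute $\Omega=E-z$. Up to multiples of $E_p,E_q,E_l$, the bracket equals $\frac32z^2$. We are left with
\[
\tfrac85D_0^2\,z^2\,I(z),\qquad I(z)=\iint\frac{\chi\,dp\,dq}{E_pE_qE_{p+q}} .
\]
Rescale the momenta by $\sqrt{z/D_0}$. Dominated convergence and Fourier transformation give
\begin{align*}
\lim_{z\downarrow0}zI'(z)&=-\frac3{D_0^3}\iint\frac{dp\,dq}{(1+p^2)^2(1+q^2)(1+|p+q|^2)}\\
&=-\frac3{D_0^3}\int\frac{e^{-|x|}}{8\pi}\Big(\frac{e^{-|x|}}{4\pi|x|}\Big)^2dx=-\frac1{32\pi^2D_0^3}.
\end{align*}
The coefficient of $z^2\log z$ in $\Sigma_4^{(2)}$ is therefore $-1/(20\pi^2D_0)$. This proves Theorem~\ref{T4}.\hfill$\blacksquare$

\section{Conclusion}

Under (T), the $k^2z^{d/2}$ law that Ganter and Schirmacher found through order $\rho^{-2}$ is the first singular term of a complete expansion of the exact diffusivity; in even dimensions it carries a logarithm. Its amplitude is non-zero at every density. The high-density diagrams give the correct asymptotic series for every coefficient of the self energy, although the direct error bound (\ref{hd2}) blows up at low frequency. In three dimensions, for Schwartz-class couplings at high density, half-integer powers do not exhaust the singularities, since the crossed diagram produces a term $k^4z^2\log z$.

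The series are asymptotic. We claim neither that they converge nor that every permitted coefficient is non-zero; in particular we have not decided whether $d_5$ in (\ref{D3}) and $A_2$ in (\ref{Z3}) vanish. On the cut we obtain only the integrated law, and not the pointwise width of the Brillouin peak. The Gaussian coupling in two dimensions lies just outside (T).

\end{document}
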